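# A distributed method with adaptive step matrices for model predictive control with a cube-root bound on the number of communication rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— Iteration bounds for gradient-based distributed model predictive control (DMPC) depend on the conditioning of the plant. We give a method whose bound does not. Consider linear subsystems with polytopic constraints that are coupled through $d$ scalar signals over the horizon, and an initial state in the feasible set scaled by $\beta\in[\frac12,1)$. The method returns a feasible solution of relative accuracy $\epsilon$ after $O\big((\alpha\kappa d/((1-\beta)\epsilon))^{1/3}\big)$ broadcast rounds, up to logarithmic factors. Here $\alpha$ measures the asymmetry of the constraint sets and $\kappa$ bounds the ratio of constrained to unconstrained optimal cost. Each subsystem knows only its own model and sends $O(d^2)$ real numbers per round. Local computation is not counted. We also prove a lower bound for all protocols whose messages have polynomially many bits, when the local models are private. For constant $\alpha$ and $\kappa$, small $\epsilon$ and $(1-\beta)\epsilon\ge d^{-1/2}$, it matches the upper bound up to a factor $d^{\eta}$, for any $\eta>0$.**

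## I. Introduction

In DMPC, the subsystems solve one optimization problem together in every sample, and each exchange of messages takes time. Giselsson [1] proposed to spend more local computation in order to save exchanges. His method is an accelerated dual gradient method [2] with a block-diagonal step matrix, computed off-line from a semidefinite program. He certified a relative dual accuracy $\epsilon$ after about $C/((1-\beta)\sqrt\epsilon)$ iterations, where $C$ depends on the plant and on the step matrix. In his example this exceeds the observed iteration count by a factor of about 50 to 800, and he left the best preconditioning open. The related certificates in [3], [4], [5] also depend on a condition number or on the size of the multipliers.

Bounds that are essentially free of conditioning are known for related problems. Interior-point methods solve linear programs in $d$ variables in about $\sqrt d\log(1/\epsilon)$ rounds [6], [7]. For $\ell_\infty$-regression in $d$ variables, a line of work starting with [8] has reached about $d^{1/3}\epsilon^{-2/3}$ weighted least-squares solves [9], [10]. Each solve can be done in one round. The lower bounds in [11], [12], [13] treat restricted classes of methods, fixed dimension, or the total number of bits.

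This paper asks how few rounds can be certified when local computation is free. Our main result, Theorem 2, is the bound stated in the abstract. It involves the coupling dimension $d$ rather than the number of local variables, and the number of constraints enters only logarithmically. It improves the exponent of $1/\epsilon$ in [10] from $2/3$ to $1/3$, at the price of heavier local steps. Theorem 3 gives a nearly matching lower bound.

The method recomputes its metric on-line. Each subsystem trades the slack in its constraints for variance in its coupling signals, by solving a semidefinite program. A constraint with slack $s$ then receives a standard deviation of order $\sqrt s$, and this is the source of the improvement.

Several ingredients are borrowed. Log-determinant weights are used for $\ell_\infty$-regression in [10]. Gaussian smoothing and the stability of its Hessian come from parallel optimization [14], [15]. Acceleration by minimization over small balls is due to [9], and we use it in the form of a level method [16]. The lower bound uses pointer chasing [17], [18]. Its routing constraints were suggested by the wall function of [14].

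## II. Problem setup

Subsystem $i=1,\dots,M$ has the dynamics
$$x^i_{t+1}=A_ix^i_t+B_iu^i_t+G_iv^i_t .$$
Each entry of $v^i_t$ is a *signal*, that is, a linear function of the state and input of one other subsystem. The block-sparse systems of [1] take this form after factorizing the off-diagonal blocks. We consider

$$\begin{aligned}V_N(\bar x):=\min\ &\tfrac12\sum_{t=0}^{N-1}\sum_{i=1}^M\big(\|x^i_t\|_{Q_i}^2+\|u^i_t\|_{R_i}^2\big)\\ \text{s.t. }\ &(x^i_t,u^i_t)\in\mathcal X_i\times\mathcal U_i,\quad x_0=\bar x,\ \text{and the dynamics.}\end{aligned}\tag{1}$$

The matrices $Q_i,R_i$ are positive definite. The sets $\mathcal X_i,\mathcal U_i$ are bounded polytopes with zero in their interiors. Let $d\ge1$ be the number of scalar signals at times $0,\dots,N-2$. Let $n$ be $d$ plus the number of scalar inequalities in (1).

Subsystem $i$ knows its own matrices, sets and initial state, and the maps that define its outgoing signals. In one *round*, every subsystem sends one message to all others. For $M=2$ this is an exchange between neighbors. On a general connected network, messages can be relayed at the cost of a factor equal to the diameter.

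### A. Assumptions and definitions

Let $\mathbb X_N$ be the set of initial states for which (1) is feasible. Let $V^0$ be the optimal value of (1) without the inequalities.

*Definition 1:* An *$\epsilon$-solution* is a feasible input sequence with cost at most $(1+\epsilon)V_N(\bar x)$. Each subsystem must return its own part of it.

*Assumption 1:* The subsystems know $d$, $n$ and numbers $\alpha,\kappa\ge1$, $\beta\in[\frac12,1)$ such that
$$-\mathcal X_i\subseteq\alpha\mathcal X_i,\quad -\mathcal U_i\subseteq\alpha\mathcal U_i,\quad \bar x\in\beta\mathbb X_N,\quad V_N(\bar x/\beta)\le\kappa V^0(\bar x/\beta).$$

A finite $\alpha$ always exists. The last condition holds with the $\kappa$ of [1, Definition 1].

### B. Compact form

We write each inequality as $C_j\xi\le1$, where $\xi$ is a local state or input. By Assumption 1, the feasible set is unchanged if we replace it by
$$c_j^2\le1,\qquad c_j:=\frac{2C_j\xi+\alpha-1}{\alpha+1}.$$

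One set-up round is used to choose coordinates. Each subsystem announces three things:

- the affine subspace to which its equations confine its signals;
- its minimal cost without inequalities, as a quadratic function on that subspace;
- a positive bound on the magnitude of each outgoing signal, implied by its constraints.

The receiver of a signal adds this bound as a redundant constraint $c_j^2\le1$. Everyone can now compute $V^0$ and coordinates $w$ on the intersection of the subspaces. After the cost is divided by a constant, chosen in Section V, the problem reads

$$V:=\min_{w,y}\ \sum_i f_i(z_i)\quad\text{s.t.}\quad z_i=(P_iw,y_i),\quad c_j(z_i)^2\le1\ \ (j\in I_i).\tag{2}$$

The $f_i$ are nonnegative convex quadratics, and there are at most $n$ affine functions $c_j$. The linear parts of $\{c_j\}_{j\in I_i}$ span the space of linear functions of $z_i$. Each $P_i$ maps onto $\mathbb R^{d_i}$, and $\sum_iP_i^TP_i\succ0$. Every signal belongs to two subsystems, so $\sum_id_i\le D:=2d$. We fix an optimal point $(w^*,z_i^*)$.

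*Assumption 2:* Problem (2) is feasible and $V\le1$. For every $\xi\ge0$, replacing the constraints by $c_j^2\le1+\xi$ lowers the optimal value by at most $\xi$.

### C. Notation

We write $\|x\|_H^2=x^THx$, $(a)_+=\max(a,0)$ and $z_i=(w_i,y_i)$. For a distribution $\pi$ of $z_i$, let $Z(\pi)$ be its covariance and $\Sigma(\pi)$ the $w_i$-block of $Z(\pi)$. If $\Sigma(\pi)\succ0$, the *lift* of $\pi$ is $Y=\operatorname{Cov}(z_i,w_i)\Sigma(\pi)^{-1}$. The $w_i$-block of $Yv$ is $v$, and
$$Y\Sigma(\pi)Y^T\preceq Z(\pi).\tag{3}$$
A point is identified with the distribution concentrated on it.

## III. Distributed algorithm

For $\delta\in(0,1]$, subsystem $i$ defines
$$J_i(\pi)=\mathbb E_\pi f_i+2\Big(\max_{j\in I_i}\mathbb E_\pi c_j^2-1-\delta\Big)_+,$$
$$\varphi_i^\delta(v)=\min_{\pi:\ \mathbb E_\pi w_i=v}\ \Big\{\frac D\delta J_i(\pi)-\log\det\Sigma(\pi)\Big\}.\tag{4}$$

Only the first two moments of $\pi$ matter, so (4) is a semidefinite program with a log-determinant objective. The spanning property makes it coercive. The minimum is therefore attained, also if $v$ is left free. We fix a measurable choice of minimizer.

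*Lemma 1:* The function $\varphi_i^\delta$ is finite and convex. Let $\pi$ be optimal at $v$ and let $\Sigma=\Sigma(\pi)$. For every distribution $\omega$ with $\mathbb E_\omega w_i=v'$, the directional derivative satisfies
$$(\varphi_i^\delta)'(v;v'-v)+\frac D\delta J_i(\pi)+\mathbb E_\omega\|w_i-v\|^2_{\Sigma^{-1}}\le d_i+\frac D\delta J_i(\omega).\tag{5}$$

*Proof.* The mixture $(1-s)\pi+s\omega$ has $w_i$-mean $v+s(v'-v)$. Its $w_i$-covariance is
$$(1-s)\Sigma+s\Sigma(\omega)+s(1-s)(v'-v)(v'-v)^T.$$
The function $J_i$ is convex under mixtures, and $-\log\det$ is convex and decreasing. This gives convexity. Inserting the mixture in (4) and differentiating at $s=0$ gives (5). □

---

*Algorithm 1:* **Distributed algorithm with tolerance $\delta_*\in(0,1]$**

Each subsystem minimizes $\varphi_i^1$. It broadcasts the minimizer $v_i^0$ and the covariance $\Sigma_i^0$ of the optimal distribution $\pi_i^0$. Set $\delta=1$,
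$$H=H^0:=\sum_iP_i^T(\Sigma_i^0)^{-1}P_i,\qquad \bar w=\arg\min_w\sum_i\|P_iw-v_i^0\|^2_{(\Sigma_i^0)^{-1}}.$$
Then repeat the following phase.

1. Let $r^2=\delta/(2500\log 8n)$ and $g\sim\mathcal N(0,r^2H^{-1})$, and define
$$F(w)=\sum_i\mathbb E\,\varphi_i^\delta\big(P_i(w+g)\big)+\tfrac1{45}\|w-\bar w\|_H^2 .$$
2. Find $w$ with $\|\nabla F(w)\|_{H^{-1}}\le1/7$ by the method of Lemma 5.
3. Let $\pi_i^g$ be optimal in (4) at $P_i(w+g)$, and let $\bar\pi_i$ be its mixture over $g$. Subsystem $i$ broadcasts $H_i=\mathbb E\,\Sigma(\pi_i^g)^{-1}$.
4. If $6\delta\le\delta_*$, each subsystem returns the mean of $\bar\pi_i$. Otherwise set
$$H\leftarrow\sum_iP_i^TH_iP_i+H/90,\qquad\bar w\leftarrow w,\qquad\delta\leftarrow\delta/2 .$$

---

One evaluation of $F$, $\nabla F$ and $\nabla^2F$ takes one round, in which subsystem $i$ sends $O(d_i^2)$ numbers. All subsystems perform the common computations identically.

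## IV. Bounds on the metric

The metric $H$ must meet two requirements. Noise with covariance $H^{-1}$ must fit within the constraints in mean square, and the solution must lie within distance $O(\sqrt D)$.

*Definition 2:* The pair $(H,\bar w)$ is *$\delta$-adapted* if there are $w^\circ$ and distributions $\pi_i^\circ$ with $w_i$-means $P_iw^\circ$ such that

- (a) $\mathbb E_{\pi_i^\circ}c_j^2\le1+12\delta$ for all $i$ and $j\in I_i$, and $\sum_i\mathbb E_{\pi_i^\circ}f_i\le V+12\delta$;
- (b) $\Sigma(\pi_i^\circ)\succeq P_iH^{-1}P_i^T$ for all $i$;
- (c) $\|w^*-\bar w\|_H^2\le45D$ and $\|w^\circ-\bar w\|_H^2\le45D$.

To verify (b), we will use that $H\succeq P_i^TKP_i$ with $K\succ0$ implies $P_iH^{-1}P_i^T\preceq K^{-1}$.

*Lemma 2:* Under Assumption 2, the initial pair is 1-adapted. For all $\delta\in(0,1]$ and all $w$,
$$0\le\sum_i\big(\varphi_i^\delta(P_iw)+\log\det\Sigma_i^0\big)\le O(nD/\delta)\big(1+\|w-w^*\|_{H^0}^2\big).\tag{6}$$
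The expectations in step 3 are finite.

*Proof.* Apply (5) with $\delta=1$, $v=v_i^0$ and $\omega=z_i^*$. The directional derivative is nonnegative, so summation gives
$$D\sum_iJ_i(\pi_i^0)+\sum_i\|P_iw^*-v_i^0\|^2_{(\Sigma_i^0)^{-1}}\le D+DV\le2D.$$
Hence $\|w^*-\bar w\|_{H^0}^2\le2D$, $\sum_i\mathbb E_{\pi_i^0}f_i\le2$ and $\mathbb E_{\pi_i^0}c_j^2\le3$. Let $\pi_i^\circ$ be $\pi_i^0$ translated to have mean $z_i^*$. Then (a)–(c) hold with $w^\circ=w^*$.

The lower bound in (6) follows from $\varphi_i^\delta\ge\varphi_i^1\ge-\log\det\Sigma_i^0$.

For the upper bound, let $\omega_i$ be $\pi_i^\circ$ translated by $e_i=Y_iP_i(w-w^*)$, where $Y_i$ is the lift of $\pi_i^0$. By (3), $e_ie_i^T\preceq\|w-w^*\|^2_{H^0}Z(\pi_i^0)$. The moment bounds above then give
$$\sum_iJ_i(\omega_i)=O(n)\big(1+\|w-w^*\|^2_{H^0}\big).$$
Using $\omega_i$ in (4) proves (6).

Finally, use $\omega_i$ in (5) with $v'=v=P_iw$. This bounds both $J_i(\pi)$ and $\operatorname{tr}(\Sigma^{-1}\Sigma_i^0)$ by a quadratic function of $w$, which proves finiteness. □

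The next lemma is the central step. It shows that the constants in Definition 2 do not deteriorate as $\delta$ decreases.

*Lemma 3:* Suppose that Assumption 2 holds and that $(H,\bar w)$ is $\delta$-adapted. Every $w$ with $\|\nabla F(w)\|_{H^{-1}}\le1/7$ satisfies $\|w-\bar w\|_H\le15\sqrt D$ and
$$\mathbb E_{\bar\pi_i}c_j^2\le1+6\delta,\qquad\sum_i\mathbb E_{\bar\pi_i}f_i\le V+4\delta.\tag{7}$$
The updated pair in step 4 is $\delta/2$-adapted.

*Proof.* We first construct comparison points that tolerate the noise. Let $\bar z_i$ and $Y_i$ be the mean and the lift of $\pi_i^\circ$. For $t\in\{1/24,1/48\}$, define
$$w^t=(1-t)w^*+tw^\circ,\qquad\hat z_i=\bar z_i+Y_iP_ig/t,\qquad z_i^t=(1-t)z_i^*+t\hat z_i .$$
The $w_i$-block of $z_i^t$ is $P_i(w^t+g)$. By (b) and (3),
$$\operatorname{Cov}(Y_iP_ig)\preceq r^2Z(\pi_i^\circ).\tag{8}$$

Let $\sigma_j^2$ be the variance of $c_j$ under $\pi_i^\circ$. By (8),
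$$c_j(\hat z_i)=c_j(\bar z_i)+(r/t)\gamma_j\sigma_j,$$
where $\gamma_j$ is a centered Gaussian with variance at most one. The Cauchy–Schwarz inequality gives
$$c_j(\hat z_i)^2\le\Big(1+\frac{r^2\gamma_j^2}{t^2}\Big)\big(c_j(\bar z_i)^2+\sigma_j^2\big)\le\Big(1+\frac{r^2\gamma_j^2}{t^2}\Big)(1+12\delta).\tag{9}$$
Put $\ell=2\log8n$. Convexity and the choice of $r$ yield
$$c_j(z_i^t)^2\le1+12t\delta+\frac{13r^2\gamma_j^2}t\le1+\frac\delta2+\frac\delta2\cdot\frac{\gamma_j^2}\ell .$$
Since $\mathbb E(\gamma_j^2-\ell)_+\le4e^{-\ell/2}=1/(2n)$, the expected penalty terms in the $J_i(z_i^t)$ sum to at most $\delta/2$.

For the cost, (8) and $r\le t$ give $\mathbb Ef_i(\hat z_i)\le\mathbb E_{\pi_i^\circ}f_i$. Hence $\sum_i\mathbb Ef_i(z_i^t)\le V+12t\delta\le V+\delta/2$, and
$$\sum_i\mathbb EJ_i(z_i^t)\le V+\delta.\tag{10}$$

Now apply (5) at $v=P_i(w+g)$ with $\omega=z_i^t$. The direction $P_i(w^t-w)$ does not depend on $g$, so we can take expectations and sum over $i$. Write $\bar J=\sum_i\mathbb EJ_i(\pi_i^g)$. Using (10),
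$$\begin{aligned}\nabla F(w)^T(w^t-w)\le{}&D+\frac D\delta(V+\delta-\bar J)-\sum_i\|P_i(w^t-w)\|_{H_i}^2\\&+\tfrac1{45}\big(\|w^t-\bar w\|_H^2-\|w-\bar w\|_H^2-\|w^t-w\|_H^2\big).\end{aligned}$$
The left side is at least $-\frac12-\frac1{90}\|w^t-w\|_H^2$, and $\|w^t-\bar w\|_H^2\le45D$ by (c). With $H_+$ denoting the updated metric, we obtain
$$\|w^t-w\|^2_{H_+}+\tfrac1{45}\|w-\bar w\|_H^2+\frac D\delta(\bar J-V)\le4D.\tag{11}$$

Let $\xi=\sum_i(\max_j\mathbb E_{\bar\pi_i}c_j^2-1-\delta)_+$. The means of the $\bar\pi_i$ share the same $w$ and satisfy $c_j^2\le1+\delta+\xi$. Convexity and Assumption 2 therefore give
$$\bar J\ge\sum_i\mathbb E_{\bar\pi_i}f_i+2\xi\ge V-\delta+\xi .$$
Together with (11), this shows that
$$\xi\le5\delta,\qquad\bar J\le V+4\delta,\qquad\|w-\bar w\|_H^2\le225D,\qquad\|w^t-w\|_{H_+}^2\le5D.$$
This proves (7) and the distance bound.

For the updated pair, take $\pi_i^\circ=\bar\pi_i$ and $w^\circ=w$. Condition (a) follows from (7). Condition (b) follows from $\Sigma(\bar\pi_i)\succeq\mathbb E\Sigma(\pi_i^g)\succeq H_i^{-1}$. Finally, $w^*=2w^{1/48}-w^{1/24}$, so $\|w^*-w\|_{H_+}\le3\sqrt{5D}$. This is (c). □

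*Remark 1:* A metric that ignores the slacks only permits noise of order $\delta$, which leads to $\delta^{-2/3}$ in the round bound. In (9), the variance is paid for by the slack, and noise of order $\sqrt\delta$ is permitted.

## V. Iteration bounds

It remains to carry out step 2. We use the coordinates $u=H^{1/2}(w-\bar w)/r$, in which the noise is standard Gaussian. By Lemma 3, the minimizer of $F$ has norm at most $R:=15\sqrt D/r$.

*Lemma 4:* In every phase there are numbers $\mu,B,\rho$, depending only on $n,D,\delta$, with the following properties. Both $B$ and $1/\mu$ are polynomial in $nD/\delta$, and $1/\rho=1+\log(B/\mu)$. On the ball $\|u\|\le2R$,
$$\mu I\preceq\nabla^2F(u)\preceq BI,\qquad\nabla^2F(u')\preceq3\nabla^2F(u)\ \text{ if }\|u-u'\|\le\rho.\tag{12}$$

*Proof.* The quadratic term of $F$ gives $\mu=2r^2/45$. Let $\psi(u)$ be the sum in (6). Each phase halves $\delta$ and preserves at least $H/90$, so $H\succeq\delta^7H^0$. By (6) and (c),
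$$0\le\psi(u)\le\operatorname{poly}(nD/\delta)\,(1+\|u\|^2).$$
For a unit vector $e$ and a standard Gaussian $\gamma$,
$$h(u):=e^T\nabla^2F(u)e=\mu+\mathbb E\big[\psi(u+\gamma)\big((e^T\gamma)^2-1\big)\big].$$
This gives a polynomial bound $h\le B$ on the ball of radius $2R+1$.

Since $\psi$ is convex, $h$ is the Gaussian convolution of a nonnegative measure. Thus $h(u)\exp(\|u\|^2/2)$ is a Laplace transform, and it is log-convex. It follows that
$$\log h(u+v)\ge\log h(u)+v^T\nabla\log h(u)-\|v\|^2/2 .$$
Taking $v$ to be a unit vector along the gradient gives $\|\nabla\log h(u)\|\le\log(B/\mu)+\frac12$ for $\|u\|\le2R$. This proves (12). □

The following lemma is a version of the ball acceleration of [9].

*Lemma 5:* Let $F$ be convex and satisfy (12) with $\rho\le R$, and suppose that it has a minimizer $u^*$ with $\|u^*\|\le R$. A point with $\|\nabla F\|\le\zeta$ can be found with
$$O\big((R/\rho)^{2/3}\log^2\Theta\big),\qquad\Theta=2+B/\mu+R/\rho+BR/\zeta,$$
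evaluations of $F$ and its first two derivatives.

*Proof.* Let $\theta=(\rho/R)^{2/3}$. We maintain a point $y$ and a lower bound $\underline F$ on $F(u^*)$, initially $y=0$ and $\underline F=F(0)-BR^2$. A stage begins by fixing $\Delta=F(y)-\underline F$ and $\lambda=\underline F+\Delta/2$, and by setting $x=0$.

In each step of the stage, let $\tilde y=(1-\theta)y+\theta x$. Find $y_+$ within distance $\rho$ of $\tilde y$ such that $p=\nabla F(y_+)$ satisfies
$$p^T(\tilde y-y_+)\ge\rho\|p\|-\theta\Delta/8.\tag{13}$$
If $p=0$, we are done. If $F(y_+)-\lambda\le(1-\theta/2)(F(y)-\lambda)$, replace $y$ by $y_+$. Otherwise, replace $x$ by the projection of $x-(\rho/\theta)p/\|p\|$ onto the ball of radius $R$. By induction, all points have norm at most $R+\rho/\theta\le2R$.

The stage ends when $F(y)\le\lambda+\Delta/4$, or after more than $1/\theta$ updates of $x$. In the second case we set $\underline F=\lambda$.

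To justify this, suppose that $F(u^*)\le\lambda$. By convexity,
$$(1-\theta)F(y)+\theta\lambda\ge F\big((1-\theta)y+\theta u^*\big)\ge F(y_+)+p^T(\tilde y-y_+)+\theta p^T(u^*-x).$$
When $x$ is updated, we have $F(y_+)-\lambda-(1-\theta)(F(y)-\lambda)>\theta\Delta/8$. With (13), this gives $p^T(x-u^*)\ge\rho\|p\|/\theta$. Each update therefore reduces $\|x-u^*\|^2$ by at least $\rho^2/\theta^2=\theta R^2$, so there are at most $1/\theta$ updates.

A stage thus has $O(1/\theta)$ steps and multiplies $F(y)-\underline F$ by at most $3/4$. Since $\|\nabla F(y)\|^2\le2B^2(F(y)-\underline F)/\mu$, it suffices to run $O(\log\Theta)$ stages.

To obtain (13), minimize $F$ over the ball of radius $\rho$ around $\tilde y$. We use the generalized gradient steps of [1], without momentum and with the step matrix $L=3\nabla^2F(\tilde y)$:
$$v\leftarrow\arg\min_{\|v'-\tilde y\|\le\rho}\ \nabla F(v)^T(v'-v)+\tfrac12\|v'-v\|_L^2 .$$
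On this ball $L/9\preceq\nabla^2F\preceq L$, so each step multiplies the error in function value by at most $8/9$. If that error is $\chi$, then for every $s\in(0,1]$,
$$\nabla F(v)^T(v-\tilde y)+\rho\|\nabla F(v)\|=\max_{\|v'-\tilde y\|\le\rho}\nabla F(v)^T(v-v')\le\chi/s+2sB\rho^2 .$$
Hence (13) holds after $O(\log\Theta)$ steps. □

*Theorem 1:* Under Assumption 2, Algorithm 1 returns a point of (2) with $c_j^2\le1+\delta_*$ for all $j$ and cost at most $V+\delta_*$. The number of rounds is
$$O\big((d/\delta_*)^{1/3}\log^3(2nd/\delta_*)\big).$$

*Proof.* By Lemmas 2 and 3, every phase starts from an adapted pair. The accuracy follows from (7) and Jensen's inequality.

Let $\ell=\log(nD/\delta)$. In step 2 we have $\zeta=r/7$, $R/\rho=O((D/\delta)^{1/2}\ell^{3/2})$ and $\log\Theta=O(\ell)$. By Lemmas 4 and 5, a phase takes $O((D/\delta)^{1/3}\ell^3)$ rounds. The sum over the phases is dominated by the last one, in which $\delta>\delta_*/12$. □

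We can now state the main result.

*Theorem 2:* Suppose that Assumption 1 holds and that $\epsilon\in(0,1]$. Let
$$\delta_*=\frac{(1-\beta)\epsilon}{12\alpha\kappa}.$$
An $\epsilon$-solution of (1) can be computed in $O\big((d/\delta_*)^{1/3}\log^3(2nd/\delta_*)\big)$ rounds, with messages of $O(d^2)$ real numbers. The implied constants are absolute.

*Proof.* We may assume that $\bar x\ne0$. The function $h(s)=V_N(s\bar x)$ is convex and nondecreasing on $[0,1/\beta]$, and $h(1/\beta)\le4\kappa V^0(\bar x)$. On $[0,1+(1-\beta)/2]$ it is therefore Lipschitz with constant
$$\Gamma=8\kappa V^0(\bar x)/(1-\beta).$$
Let $s=1+\alpha\delta_*/2$, which lies in this interval. Form (2) for the initial state $s\bar x$, with the cost divided by $\alpha\Gamma$. Then $V\le1$.

A trajectory with $c_j^2\le1+\xi$ for all $j$ satisfies the original inequalities with right side $\tau=1+\alpha\xi/2$. After division by $\tau$, it is feasible for the initial state $s\bar x/\tau$. Its unscaled cost is thus at least $h(s/\tau)\ge h(s)-\alpha\Gamma\xi$. This verifies Assumption 2.

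Apply Theorem 1 and divide the resulting trajectory by $s$. It is feasible for $\bar x$, and its cost is at most
$$h(s)+\alpha\Gamma\delta_*\le V_N(\bar x)+\tfrac32\alpha\Gamma\delta_*=V_N(\bar x)+\epsilon V^0(\bar x).$$
Since $V^0\le V_N$, it is an $\epsilon$-solution. □

*Remark 2:* Theorems 1 and 2 assume exact local computation and exact real messages. All tolerances and derivative bounds in Lemmas 3–5 are polynomial in $nd/\delta_*$ or its inverse. This indicates that logarithmically many bits per number suffice after the set-up, but we do not carry out the rounding analysis.

## VI. Lower bound

We now allow arbitrary messages of bounded length. The hard plants encode a problem in which each subsystem must wait for the other.

Let $S$ be a power of two, and let $\chi_1,\dots,\chi_k:\mathbb Z_S\to\mathbb Z_S$ be independent uniformly random tables. Subsystem 1 knows those with odd index, and subsystem 2 those with even index. Define
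$$p_{-1}=p_0=0,\qquad p_t=p_{t-2}+\chi_t(p_{t-1}).$$
The pair $(p_{t-1},p_t)$ is obtained from $(p_{t-2},p_{t-1})$ by a permutation $\Pi_t$ of $\Omega=\mathbb Z_S^2$ that depends only on $\chi_t$. We need this invertible variant of pointer chasing, and prove its hardness by the argument of [17].

*Lemma 6:* Let $S\ge100k^3(s+\log_2S)$. The transcript of $k-1$ rounds of $s$-bit messages determines the parity of $p_k$ with probability at most $0.6$.

*Proof.* Fix the random coins of the protocol. In round $t$, let the owner of $\chi_t$ also send $p_t$. Let $Z_t$ be the transcript after $t$ rounds. Given $Z_t$, the inputs of the two subsystems are independent.

Let $\varepsilon_t$ be the expected total variation distance from uniform of $p_{t+1}$ given $Z_t$. Then $\varepsilon_0=0$. Let $Y$ be the message sent in round $t+1$ by the owner of $\chi_{t+2}$. Let $\Delta(v)$ be the distance from uniform of $\chi_{t+2}(v)$ given $(Z_t,Y)$.

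By independence, the other message of that round does not change the conditional law of $\chi_{t+2}$. Likewise, $Y$ does not change the conditional law of $p_{t+1}$. Hence
$$\varepsilon_{t+1}=\mathbb E\Delta(p_{t+1})\le\varepsilon_t+\frac1S\sum_v\mathbb E\Delta(v).$$
The entries of $\chi_{t+2}$ are independent, and $(Z_t,Y)$ has at most $k(2s+\log_2S)$ bits. By Pinsker's inequality, the last term is at most $\sqrt{k(s+\log_2S)/S}\le1/(10k)$. Thus $\varepsilon_{k-1}\le0.1$. □

The next lemma turns the tables into linear inequalities that pass a unit amount along the pointers. Short codes keep the dimension low, but they let each step lose a fraction of any stray mass. Routing constraints prevent stray mass from following the true pointers for long.

*Lemma 7:* Let $h\ge0$ and $K\ge1$ be integers, and let $a\ge2$ be a power of two. Put $T=a^h$, $k=KT$ and $\Lambda=(h+2)\log_2|\Omega|$. For some
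$$d_0=O\big(T^2K^3a^2(2\Lambda)^{2h+2}\big),$$
there are a fixed linear form $e_0$ and at most $2k|\Omega|^{h+2}$ linear forms $s_j$ on $\mathbb R^{d_0}$, each depending on at most one prescribed table, such that:

1. If $p_k$ is odd, some $w^*\in\{0,1\}^{d_0}$ has $e_0(w^*)=1$ and $0\le s_j(w^*)\le1$ for all $j$.
2. If $p_k$ is even, no $w\in[-1,1]^{d_0}$ has $e_0(w)\ge\frac12$ and $s_j(w)\ge-1/(25T)$ for all $j$.

*Proof.* Set $\eta_l=(2\Lambda)^{-l}/(8a)$ for $l=0,\dots,h$. Define $\eta_*$ by $(1+\eta_*)^K=1+\eta_h$, so that $\eta_h/(2K)\le\eta_*\le\eta_h/K$. Let $q$ be the least power of two with $q\ge2\Lambda/\eta_*$.

*Labels.* On level $l$, split $\{0,\dots,k-1\}$ into $a^l$ consecutive *epochs* of equal length. Let $t_l$ be the first time of the level-$l$ epoch that contains $t$.

A *label* at time $t$ is a map $\sigma:\{t_0,\dots,t_h,t\}\to\Omega$. The *true* label maps each $\tau$ in this set to $(p_{\tau-1},p_\tau)$. The successor $\sigma^+$ at time $t+1$ has $\sigma^+(t+1)=\Pi_{t+1}(\sigma(t))$, and its other values are copied from $\sigma$.

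Call step $t$ *inner* if $K$ does not divide $t+1$. At inner steps, the map $\sigma\mapsto\sigma^+$ is injective.

There are at most $2^\Lambda$ labels at each time. Assign to them distinct polynomials $\mathsf a_\sigma$ over $\mathbb F_a$ and distinct polynomials $\mathsf c_\sigma$ over $\mathbb F_q$, all of degree less than $\Lambda$. Two such polynomials agree at fewer than $\Lambda$ points.

*Variables.* A level-$l$ *cell* consists of a level-$l$ epoch and an address in $\mathbb F_a^l$. A label $\sigma$ at time $t$ selects one cell on each level. On level 0 there is only one cell. To pass from level $l$ to level $l+1$, append $\mathsf a_{\sigma'}(i)$ to the address. Here $\sigma'$ is the restriction of $\sigma$ to $\{t_0,\dots,t_l\}$, which is a label at time $t_l$. The index $i\in\{0,\dots,a-1\}\cong\mathbb F_a$ identifies the sub-epoch containing $t$.

There is one variable for each cell, called its *mass*. There is also a $q\times q$ array of variables for each level-$h$ cell and each time in its epoch. The total is at most $2T^2+T^2Kq^2$, as claimed.

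Let $e_{t,\sigma}(w)$ be the average of the $q$ entries $(x,\mathsf c_\sigma(x))$, $x\in\mathbb F_q$, of the time-$t$ array in the level-$h$ cell selected by $\sigma$. Let $e_0$ be this form for the true label at time 0. At time $k$, let $e_{k,\sigma^+}$ be the level-0 mass if the second entry of $\Pi_k(\sigma(k-1))$ is odd, and zero otherwise.

*Forms.* For each time $t$ and label $\sigma$, let $m$ be the mass of the level-$h$ cell selected by $\sigma$. Define the *step form*
$$e_{t+1,\sigma^+}-e_{t,\sigma}+\eta_*(m-e_{t,\sigma}).\tag{14}$$

For each epoch of level $l<h$ and each label $\sigma$ at its first time $t$, define the *routing form*
$$\eta_l(m-e_{t,\sigma})-\eta_{l+1}\sum_{i=0}^{a-1}(1+\eta_{l+1})^{a-1-i}(m_i-e_{t,\sigma}).\tag{15}$$
Here $m$ is the mass of the level-$l$ cell selected by $\sigma$. The mass $m_i$ belongs to the cell in sub-epoch $i$ whose address extends that of this cell by $\mathsf a_\sigma(i)$. The weights $(1+\eta_{l+1})^{a-1-i}$ lie in $[1,2]$.

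The $s_j$ are the inner step forms multiplied by $K$, and all other forms divided by 2.

*Proof of 1.* Let $w^*$ be one on the masses of the cells selected by the true labels, and on the array entries averaged by the true labels. Let it be zero elsewhere. All $e$-values then lie in $[0,1]$, and all forms vanish for true labels.

Consider a false label in (14). If its level-$h$ cell is not the true one, then $m=e_{t,\sigma}=0$. Otherwise $m=1$ and $e_{t,\sigma}\le\Lambda/q\le\eta_*/2$. In both cases (14) lies in $[0,2]$. At an inner step the successor is also false, so (14) is at most $3\eta_*/2\le1/K$.

Consider a false label in (15). If its level-$l$ cell is not the true one, all terms vanish. Otherwise $m=1$, fewer than $\Lambda$ of the $m_i$ equal one, and the others are zero. The sum is then at most $2\Lambda(1-e_{t,\sigma})$. Since $\eta_l=2\Lambda\eta_{l+1}$, the form is nonnegative. It is also at most $\eta_l+2a\eta_{l+1}\le1$.

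*Proof of 2.* We use only the true labels, and write $e_t$ for their forms. For a level-$l$ epoch $I=[t,t')$ with true mass $m_I$, let
$$E_I=e_{t'}-e_t+\eta_l(m_I-e_t).$$
On level $h$, the form $E_I$ is the sum of the $K$ step forms with weights $(1+\eta_*)^{K-1},\dots,1$. On a level $l<h$, it equals the routing form plus
$$\sum_i(1+\eta_{l+1})^{a-1-i}E_{I_i},$$
where the $I_i$ are the sub-epochs. Both identities follow by telescoping.

The level-0 form is therefore a nonnegative combination of fewer than $k$ inner step forms, $T$ other step forms and at most $T$ routing forms. Its weights are at most $(1+\eta_h)\exp(a\sum_{l\ge1}\eta_l)\le2$. If all $s_j(w)\ge-1/(25T)$, its value is at least
$$-2(T+2T+2T)/(25T)=-0.4 .$$
But if $p_k$ is even, then $e_k=0$. With $e_0\ge\frac12$ and a mass of at most one, the value is at most $-\frac12+\frac1{32}$. This is a contradiction. □

*Theorem 3:* Fix $c\ge1$ and $\eta>0$. For all sufficiently large $d$, all $\beta\in[\frac12,1)$ and all $\epsilon\in(0,\frac1{25}]$, there is a family of problems (1) with the following properties.

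1. Each has $M=N=2$, at most $d$ signals and $d^{O(1)}$ inequalities, with an exponent depending on $c$ and $\eta$. Each satisfies Assumption 1 with $\alpha=1$ and $\kappa=38$.
2. Consider any randomized protocol with messages of at most $d^c$ bits that returns an $\epsilon$-solution with probability at least $2/3$ on each problem. Its worst-case number of rounds is at least
$$d^{-\eta}\min\Big\{\Big(\frac d{(1-\beta)\epsilon}\Big)^{1/3},\ \sqrt d\Big\}.$$

*Proof.* Put $b=1-\beta$, and take the forms of Lemma 7 with $Tb\epsilon\le1/50$. Give each form to the subsystem that knows its table, and give the routing forms to subsystem 1.

*The plant.* Subsystem 1 has the inputs $w\in[-1,1]^{d_0}$ and $z\in[-6,6]$, and passes them to subsystem 2 as signals. Subsystem 2 has one input in $[-1,1]$ that has no effect. Each subsystem has a reference state $x_{\rm r}$ and one state $x_j$ for each of its forms. Subsystem 1 has a further state $x_{\rm s}$. The dynamics are
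$$\begin{aligned}x_{\rm r}^+&=0,\\x_j^+&=2(1+b)x_{\rm r}-s_j(w)-bz,\\x_{\rm s}^+&=2(1+b+4b\epsilon)x_{\rm r}-4b\epsilon\,e_0(w)-bz .\end{aligned}$$
All states are constrained to $[-1,1]$. Initially the two reference states equal $\frac12$ and all other states are zero.

The cost weights are 2 for the reference states and 1 for $z$. The other weights are so small that they contribute at most $\epsilon$ to twice the cost of any feasible trajectory.

For the initial state $\bar x/\beta$, the first input $w=0$, $z=6$ is feasible. Hence
$$2V_N(\bar x/\beta)\le\beta^{-2}+37,\qquad2V^0(\bar x/\beta)\ge\beta^{-2},$$
which verifies Assumption 1.

*The reduction.* If $p_k$ is odd, then $w=w^*$, $z=1$ is feasible, and $2V_N(\bar x)\le2+\epsilon$. The first input of an $\epsilon$-solution satisfies $1+z^2\le(1+\epsilon)(2+\epsilon)$, so $z\le1+2\epsilon$.

Conversely, a feasible first input with $z\le1+2\epsilon$ has $e_0(w)\ge\frac12$ and $s_j(w)\ge-2b\epsilon\ge-1/(25T)$. By Lemma 7, this is impossible if $p_k$ is even.

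Subsystem 1 can thus announce the parity of $p_k$ in one more round. Choose $S=d^{O(1)}$ so large that Lemma 6 applies for all $k\le d$. Then the protocol needs at least $k-1$ rounds.

*The parameters.* Fix an integer $H\ge\max\{3,1/\eta\}$, and let
$$T_0=\min\{1/(50b\epsilon),\ d^{1/2-1/H}\}\ge1 .$$
If $T_0<2^H$, take $h=0$ and $a=2$. Otherwise take $h=H$, and let $a$ be the largest power of two with $a^H\le T_0$. In both cases $2^{-H}T_0\le T\le T_0$, $a^2\le d^{1/H}$ and $\Lambda=O(\log d)$. Hence
$$d_0+1\le T^2K^3d^{1/H}(\log d)^{O(1)} .$$
Let $K$ be the largest integer for which the right side is at most $d$. For large $d$ we have $K\ge1$, since $T^2\le d^{1-2/H}$. Then
$$k=TK\ge\frac{(Td^{1-1/H})^{1/3}}{(\log d)^{O(1)}}\ge\frac{d^{-2/(3H)}}{(\log d)^{O(1)}}\min\Big\{\Big(\frac d{b\epsilon}\Big)^{1/3},\sqrt d\Big\}.$$
For large $d$, this gives the claimed bound on $k-1$. □

*Remark 5:* For $(1-\beta)\epsilon\ge d^{-1/2}$, Theorems 2 and 3 have the same exponents in $d$, $1/(1-\beta)$ and $1/\epsilon$. Below this threshold the lower bound stays near $\sqrt d$, the iteration count of interior-point methods, and Theorem 2 is not claimed to be optimal. Theorem 3 uses that the local models are private. It does not exclude faster methods for a plant that is known off-line or well conditioned.

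## VII. Conclusions and future work

Recomputing the metric on-line removes plant conditioning from the certified number of rounds in DMPC. Apart from logarithms, what remains is the cube root of $\alpha\kappa d/((1-\beta)\epsilon)$. For private models, constant $\alpha$ and $\kappa$, and moderate accuracy, no protocol with polynomially long messages improves this by a power of $d$.

These are complexity results. The constants are large, and each local step is a Gaussian average of semidefinite programs. Natural next questions are whether weighted least-squares steps can attain the same rate, whether the logarithmic dependence on the number of constraints can be removed, and what the optimal bound is when the whole plant is known off-line.

## References

[1] P. Giselsson. A generalized distributed accelerated gradient method for distributed model predictive control with iteration complexity bounds. In *American Control Conference*, 2013.

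[2] P. Giselsson, M. D. Doan, T. Keviczky, B. De Schutter, and A. Rantzer. Accelerated gradient methods and dual decomposition in distributed model predictive control. *Automatica*, 49(3):829–833, 2013.

[3] S. Richter, C. N. Jones, and M. Morari. Certification aspects of the fast gradient method for solving the dual of parametric convex programs. *Mathematical Methods of Operations Research*, 77, 2013.

[4] P. Patrinos and A. Bemporad. An accelerated dual gradient-projection algorithm for embedded linear model predictive control. *IEEE Transactions on Automatic Control*, 59(1), 2014.

[5] P. Giselsson and S. Boyd. Metric selection in fast dual forward–backward splitting. *Automatica*, 62, 2015.

[6] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[7] S. C. Liu, Z. Song, H. Zhang, L. Zhang, and T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. arXiv:2009.06106.

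[8] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*, 2011.

[9] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

[10] A. Jambulapati, Y. P. Liu, and A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. In *STOC*, 2022.

[11] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NeurIPS*, 2015.

[12] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.

[13] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.

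[14] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

[15] A. Jambulapati, A. Sidford, and K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. In *COLT*, 2024.

[16] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149, 2015.

[17] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

[18] X. Mao, G. Yang, and J. Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. arXiv:2411.10996.
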